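# On the Learnability of Infinitary Regular Sets in Terms of Two-Sided Nondeterministic Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $U$ be an $\omega$-regular set such that $U$ and its complement are accepted by *nondeterministic* Büchi automata with at most $n$ states. Let $r$ be the index of its right congruence and $d$ the length of its longest Wagner chain. We give a deterministic algorithm that learns $U$ from membership and equivalence queries in time polynomial in $n^{d\log n}$, $r$, the alphabet size and the counter-example length. If both automata are unambiguous, $n^{d\log n}$ improves to $n^d$. The membership queries are ultimately-periodic words given by straight-line programs, and the conjectures are $\omega$-regular sets described by matrices.

A second algorithm uses ordinary membership queries and conjectures predicates on ultimately-periodic words. If the two automata have accepting runs of period at most $p$, it achieves $n^{p^2\log n}$ in place of $n^{d\log n}$. For counter-free automata $p=1$.

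## 1 Introduction

### 1.1 Motivation

[Maler and Pnueli (1995)] showed how to learn a set $U$ of infinite sequences when both $U$ and its complement have deterministic Büchi automata. Their aim was to recover a specification from a customer who can classify behaviors but cannot write a formula.

Their hypothesis has two parts. The desired and the undesired behaviors both have small descriptions, and these descriptions are deterministic. The first part is natural for a specification. The second confines the result to a low level of the $\omega$-regular hierarchy. Without it, every $\omega$-regular set qualifies, and the descriptions may become exponentially shorter.

In this paper we keep the first part and drop the second. Some assumption on the complement is to be expected: under cryptographic assumptions, a small nondeterministic automaton for $U$ alone does not permit polynomial-time learning [Angluin, Antonopoulos and Fisman (2020)].

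### 1.2 Theoretical Significance

We measure $U$ by three numbers:

- $n$ bounds the number of states of nondeterministic Büchi automata for $U$ and for its complement;
- $r$ is the index of the syntactic right congruence, that is, the number of "observable" states;
- $d$ is the length of the longest inclusion chain of alternately accepting and rejecting loops [Wagner (1979)].

The sets of Maler and Pnueli have $d=1$, and $r$ deterministic states suffice for them. With $d=2$ and $r=1$, deterministic automata may already need $2^{n^{\Omega(1)}}$ states.

Our main result (Theorem 11) is an algorithm for all $\omega$-regular sets whose time is polynomial in $r$ and $n^{d\log n}$, the alphabet size and the counter-example length. It is thus quasi-polynomial in $n$ at every fixed level of Wagner's chain hierarchy. We know of no earlier bound that is subexponential in $n$, even for $r=1$ and $d=2$.

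The result departs from the classical setting in two ways. Membership queries are presented in compressed form, and conjectures are not Büchi automata. When the automata have short periods, as counter-free automata do, a simpler algorithm needs neither compression nor a bound on $d$ (Theorem 6).

The algorithm never reconstructs the unobservable states. It uses the two automata, which it does not know, only as sources of certificates. A matrix with short certificates for both its ones and its zeros has small rank, and functions of small rank can be learned. On infinite words the certificates are not short, because a run may need many passes over the period before it closes a loop. Most of the paper is concerned with constructing experiments for which one pass is enough.

Section 2 fixes notation, and Section 3 reviews earlier work and three known tools. Section 4 treats short periods and explains what fails for long ones. The main algorithm is in Section 5. Section 6 gives an example that separates its bound from the sizes of the objects learned by earlier algorithms.

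## 2 Büchi Automata and Idempotent Words

Throughout, $\mathcal A_1$ accepts $U\subseteq\Sigma^\omega$ and $\mathcal A_0$ accepts $\Sigma^\omega-U$. Both are nondeterministic Büchi automata with at most $n$ states, where $n\ge2$, and their state sets are disjoint. An automaton is *unambiguous* if no infinite word has two accepting runs.

We write $\chi(\alpha)\in\{0,1\}$ for the membership of $\alpha$ in $U$, and $\chi(u,v)$ for $\chi(uv^\omega)$. The number $r$ is the number of distinct sets $\{\alpha:u\alpha\in U\}$. The empty word is $\lambda$, logarithms are to base 2, and $b_i=i\bmod 2$.

**Definition 1 (Traces).** A *trace* of a word $x$ is a triple $(p,q,b)$ describing a path labelled $x$ from $p$ to $q$ in $\mathcal A_0$ or $\mathcal A_1$. Here $b=1$ if the path enters a final state, and $b=0$ otherwise. We write $x\equiv y$ if $x$ and $y$ have the same traces.

A word *loops at* $p$ if it has a trace $(p,p,b)$. The loop is *accepting* if $b=1$. A word loops at a tuple of states if it loops at every coordinate.

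This is a form of Büchi's congruence, and $\chi(u,v)$ depends only on the classes of $u$ and $v$. A nonempty word $e$ is *idempotent* if $ee\equiv e$. For idempotents, $e\le f$ means $ef\equiv fe\equiv e$. This is a partial order on their classes. Put

$$\pi=(16n^2)!,\qquad J=(4n+1)(16n^2+1).$$

**Claim 1.** *For every nonempty $x$, the word $x^\pi$ is idempotent. A strictly decreasing sequence of idempotents has at most $J$ members.*

**Proof:** Represent $x$ by the Boolean matrix, indexed by pairs (state, bit), that relates $(p,a)$ to $(q,a\vee b)$ for each trace $(p,q,b)$. This representation is faithful and multiplicative, and has dimension $k\le4n$. The powers of a $k\times k$ Boolean matrix are periodic from exponent $(k-1)^2+1$ onward, with period dividing $k!$ [Schwarz (1970)]. This gives the first statement.

The second is a weak form of a bound of [Jecker (2021)]. A *component* of an idempotent matrix $e$ is a maximal nonempty set of indices that are all related to themselves and to each other. Let $e'\le e$. Since $e'=e'e^ke'$, every component of $e'$ contains a component of $e$. So the number of components does not increase.

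Suppose that it stays the same, and choose a common set $P$ of representatives. On $P$ we have $e\subseteq e'$, since $e'=e'e$. Every pair related by $e$ factors through an element of $P$. Together with $e'=ee'e$, this shows that if $e$ and $e'$ agree on $P$, then $e=e'$. Hence a strict decrease either lowers the number of components, or preserves it and raises the number of related pairs of components. ∎

**Definition 2 (Wagner chains).** In a deterministic Muller automaton for $U$, consider the sets $Inf(\alpha)$ of states visited infinitely often. The number $d$ is the largest length of an inclusion chain of such sets that are alternately accepting and rejecting.

By [Wagner (1979)], $d$ depends only on $U$. It is at most 2 for the deterministic Büchi class $\mathbf B$ and its dual $\overline{\mathbf B}$. It is at most $k$ if $U$ has a deterministic parity automaton, of any size, with $k$ priorities.

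**Claim 2.** *If $e_1\le\dots\le e_j$ and $\chi(ue_1,e_i)=b_i$ for all $i$, then $j\le d$.*

**Proof:** Take a deterministic Muller automaton for $U$, and $N$ such that every $N$-th power acts idempotently on its states. Put $t_j=e_j^N$ and $t_i=(t_{i+1}e_it_{i+1})^N$. Then $t_i\equiv e_i$.

Each $t_i$ is a suffix of $t_1$, so each $t_i$ fixes the state reached by $ut_1$. Since $t_{i+1}$ is a prefix of $t_i$, the sets $Inf(ut_1t_i^\omega)$ form an inclusion chain. The $i$-th set is accepting exactly when $b_i=1$. ∎

## 3 Learning from Queries

In the model of [Angluin (1987)], the learner may ask for values $\chi(u,v)$ and may submit conjectures to an oracle $EQUIV$. A wrong conjecture is answered by an arbitrary misclassified word $uv^\omega$, written out in full. We let $\ell$ be the largest $|u|+|v|$ received. The learner is given the bound $n$. Without it, one runs copies for $n=2,4,8,\dots$ in parallel.

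Algorithms for all $\omega$-regular sets learn one of several objects:

- a finite automaton for $\{u\$v:uv^\omega\in U\}$ [Farzan et al. (2008)];
- a family of right congruences [Angluin and Fisman (2016)], following [Maler and Staiger (1997)];
- a multiplicity automaton for $\{u\$v:uv^\omega\in U\}$, which is small when $U$ has a small strongly unambiguous automaton [Angluin, Antonopoulos and Fisman (2020)].

Deterministic automata can be learned with additional queries about the loops of the target automaton [Michaliszyn and Otop (2022)]. Measuring a concept by descriptions of both itself and its complement follows [Bshouty (1995)], who learns Boolean functions in time polynomial in their DNF and CNF sizes together.

A *straight-line program* describes a word by a list of definitions, each a letter or the concatenation of two earlier words. Forming $x^\pi$ adds $O(\log\pi)$ definitions. Programs for prefixes and suffixes can be computed in polynomial time.

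We use three known tools, with proofs in the form needed later.

**The right congruence.** As in [Maler and Pnueli (1995)], we keep a closed observation table. Its access words form a prefix-closed set with pairwise distinct rows, and its experiments are ultimately-periodic words. It defines a transition graph $G$ with at most $r$ states.

We write $g\cdot w$ for transitions of $G$, $G(w)$ for the state reached by $w$, and $u_g$ for the access word of $g$. A word $w$ is a *$g$-loop* if $g\cdot w=g$. A *refutation* of $G$ is a finite word $z$ and an ultimately-periodic word $\alpha$ with $\chi(z\alpha)\ne\chi(u_{G(z)}\alpha)$.

**Claim 3.** *Given a refutation, even by straight-line programs, one can add a state to $G$ in polynomial time.*

**Proof:** Use the binary search of [Rivest and Schapire (1993)] on the values $\chi(u_{G(z')}z''\alpha)$, where $z=z'z''$. It finds $g$, a letter $a$ and an experiment $\beta$ with $\chi(u_ga\beta)\ne\chi(u_{g\cdot a}\beta)$. After $\beta$ is added, the row of $u_ga$ is new. Close the table again. ∎

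**Linear tables.** The next tool is the learning step of [Beimel et al. (2000)]. All linear algebra is over $GF(2)$.

**Definition 3 (Linear tables).** Let $O:\Sigma^*\to\{0,1\}$ satisfy $O(\lambda)=1$. A *linear table* of size $k$ for $O$ has rows $x_1=\lambda,x_2,\dots,x_k$ and a set $Y\ni\lambda$ of $k$ columns, such that the matrix $(O(x_iy))$ is nonsingular. The words $x_iy$ are its *entries*.

For each letter $a$, let $M_a$ be the unique matrix with $O(x_iay)=\sum_m M_a[i,m]\,O(x_my)$ for all $i$ and all $y\in Y$. Define $h(\lambda)=(1,0,\dots,0)$ and $h(wa)=h(w)M_a$. The table is *right on* $w$ if

$$O(wy)=\sum_i h(w)_i\,O(x_iy)\quad\text{for all }y\in Y.$$

If the table is right on $w$, then $h(w)\ne0$ exactly when $O(wy)=1$ for some $y\in Y$.

**Claim 4.** *A table that is not right on $w$ can be extended by one row and one column. The time and the number of evaluations of $O$ are polynomial in $k$, $|\Sigma|$ and the size of a program for $w$.*

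**Proof:** Let $y$ be a column that violates the equation. For $w=w'w''$, consider $\sum_i h(w')_i\,O(x_iw''y)$. Its values at $w'=\lambda$ and at $w'=w$ differ. Binary search finds two consecutive splittings with different values.

This yields a letter $a$, a word $y'$ and an index $i$ with $O(x_iay')\ne\sum_m M_a[i,m]\,O(x_my')$. The row $x_ia$ satisfies this linear relation on the old columns and violates it on $y'$. Adding that row and column therefore preserves nonsingularity. ∎

**Certificates and rank.** A *rectangle* is a product of a set of rows and a set of columns. The following argument is that of [Aho, Ullman and Yannakakis (1983)].

**Claim 5.** *If the ones of a $0/1$ matrix are a union of at most $A$ rectangles and its zeros a union of at most $B$ rectangles, where $A,B\ge1$, then its rank is at most $A^{\lfloor\log B\rfloor+1}$.*

**Proof:** Let $\rho(A,B)$ be the largest possible rank, with $\rho(0,B)=0$ and $\rho(A,0)\le1$. Take a 1-rectangle $R$. Each 0-rectangle misses either the rows or the columns of $R$. Say at least half of them miss its rows.

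Splitting the matrix into the rows of $R$ and the remaining rows gives $\rho(A,B)\le\rho(A,\lfloor B/2\rfloor)+\rho(A-1,B)$. Hence $\rho(A,B)\le A\,\rho(A,\lfloor B/2\rfloor)$. ∎

## 4 Difficulties Caused by Periods

### 4.1 Short Periods

The pair $\mathcal A_0,\mathcal A_1$ has *period at most* $p$ if, for every $u$ and every nonempty $v$, some state reached from an initial state by a word $uv^a$ has an accepting loop labelled $v^m$ with $1\le m\le p$. We may always take $a<n$.

An automaton is *counter-free* if $v$ loops wherever a power of $v$ loops. Counter-free pairs have period 1: apply the definition at a recurring final state, to the appropriate rotation of $v$. Counter-free Büchi automata accept exactly the sets definable in linear temporal logic [Diekert and Gastin (2008)].

**Theorem 6.** *Suppose that the pair has period at most $p$, with $p$ given. Then $U$ can be learned with ordinary membership queries in time polynomial in $n^{p^2\log n}$, $r$, $|\Sigma|$ and $\ell$. The conjectures are polynomial-time predicates on ultimately-periodic words.*

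**Proof:** For each state $g$ of $G$, keep a linear table for the following function $O_g$. On nonempty $g$-loops, $O_g(w)=\chi(u_g,w)$. Further, $O_g(\lambda)=1$, and $O_g$ is 0 elsewhere.

To classify $\alpha$, take its shortest representation $uv^\omega$, and the least $a$ and then least $m\ge1$ with $G(uv^a)=G(uv^{a+m})=g$. Output $\sum_i h(v^m)_i\,O_g(x_i)$. On a counter-example, either $\chi(u_g,v^m)\ne\chi(\alpha)$, which refutes $G$, or the table of $g$ is not right on $v^m$. Apply Claim 3 or Claim 4. Restart all linear tables when $G$ changes.

Put $A=2p^2n^{2p}$. When a table exceeds size $1+|G|A^{\lfloor\log A\rfloor+1}$, compare $\chi(u_gw^a,w')$ with $\chi(u_g,w')$, for all $a<n$ and all entries $w,w'$ that are nonempty $g$-loops. We show that this finds a refutation.

Suppose that it does not. Delete the row $\lambda$ and group the other rows $x$ by $g\cdot x$. In each group, delete the columns that do not return to $g$, as these are zero.

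Each remaining entry $w=xy$ has an accepting loop labelled $(xy)^m$, with $m\le p$, at a state reached by $u_gw^a$. Record $m$, the $2m$ states between the factors, and a factor on which a final state is entered. The entries having a loop with this record form a rectangle. Every entry $w'$ of that rectangle satisfies $\chi(u_gw^a,w')=O_g(w)$, and hence $O_g(w')=O_g(w)$. Each automaton supplies at most $A$ records. Claim 5 now contradicts nonsingularity.

So there are at most $r$ graphs, each with at most $r$ tables of size $r\,n^{O(p^2\log n)}$. An extension lengthens the longest row by at most one letter and the longest column by at most $r\ell$ letters. All queries can therefore be written out within the stated time. ∎

### 4.2 Long Periods

In general the period may be as large as $n$. An automaton that checks several obligations in turn can spend a whole pass over $v$ on each of them. The function $O_g$ may then have exponential rank, as Section 6 shows.

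Our remedy is to place the word under examination inside an idempotent context. If the resulting function still has large rank, we pass to a smaller idempotent. This nests $\pi$-th powers, so from now on **the words $u,v$ in a membership query are given by straight-line programs**. A teacher who holds $\mathcal A_1$ can answer such a query in polynomial time by multiplying Boolean matrices.

## 5 The Algorithm

### 5.1 Definitions and Setting

A *phase* is a part of the computation during which $G$ is fixed. Whenever the algorithm asks for $\chi(u,v)$ in this section, it also asks for $\chi(u_{G(u)},v)$. If the answers differ, the phase ends and Claim 3 is applied. All statements below are understood to hold unless the phase ends in this way.

**Definition 4 (Chains and bases).** A *chain of length $j$ at $g$* is a sequence $e_1\le\dots\le e_j$ of idempotent $g$-loops with

$$\chi(u_g,e_i)=\chi(u_ge_1,e_i)=b_i\quad\text{for all }i.$$

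It is *under* an idempotent $f$ if $e_j\le f$. The empty chain is under every $f$.

A *base* of the chain is a tuple $(p_1,\dots,p_j)$ such that, for each $i$:

1. $p_i$ is a state of $\mathcal A_{b_i}$ reached from an initial state by $u_ge_i$;
2. $e_i$ has an accepting loop at $p_i$;
3. each of $e_{i+1},\dots,e_j$ loops at $p_i$.

By Claim 2, chains have length at most $d$. The learner holds chains, but it does not know their bases.

**Claim 7.** *If a chain is under $f_1$ and $f_1\le\dots\le f_t$, then it has a base at which all of $f_1,\dots,f_t$ loop.*

**Proof:** Fix $i$. Since $\mathcal A_{b_i}$ accepts $u_ge_i^\omega$ and $e_i$ is idempotent, some state $p$ satisfies conditions 1 and 2. We move $p$ so that it acquires loops for the successive members of $e_i\le\dots\le e_j\le f_1\le\dots\le f_t$.

Suppose that all members up to $c$ loop at $p$, and let $c'$ be the next. The word $c(c')^nc\equiv c$ loops at $p$. On this loop, some state $p'$ repeats at the boundaries of the copies of $c'$. Thus $c'$ loops at $p'$, and $c$ leads both from $p$ to $p'$ and back.

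Every earlier member $x$ satisfies $x\equiv cxc$. It therefore loops at $p'$, with an accepting loop if it had one at $p$. Finally, $p'$ is reached by $u_ge_ic\equiv u_ge_i$. Replace $p$ by $p'$. ∎

### 5.2 Inserting a Word into a Chain

The learner keeps a growing list of chains. Let $K_{g,j}$ be the set of all bases of listed chains of length $j$ at $g$. This set only grows during a phase, and has at most $n^j$ members.

**Procedure 1 ($Test(g,j,z)$).** *Input: a nonempty $g$-loop $z$. Output: "no", or "yes" together with a chain under $z^\pi$.*

For each listed chain $e_1,\dots,e_j$ at $g$:

1. Put $e'_{j+1}=z^\pi$, and $e'_i=(e'_{i+1}e_ie'_{i+1})^\pi$ for $i=j,\dots,1$.
2. For each $i\le j$, ask for $\chi(u_ge_i,e'_i)$ and $\chi(u_ge'_1,e'_i)$. By our convention, both equal $\chi(u_g,e'_i)$.
3. If this value is $b_i$ for all $i$, add the chain $e'_1,\dots,e'_j$ to the list and return it with "yes".

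If no chain succeeds, return "no".

**Claim 8.**

*(a) After the answer "yes", $z^\pi$ loops at a member of $K_{g,j}$.*

*(b) Suppose that $\tau\in K_{g,j}$ and that every trace of $z^\pi$ is a trace of some word that loops at $\tau$. Then the answer is "yes".*

*Consequently, while $K_{g,j}$ is constant, the answer is "yes" exactly when $z^\pi$ loops at a member of $K_{g,j}$.*

**Proof:** Part (a) is Claim 7 applied to the new chain.

For (b), let $\tau=(p_1,\dots,p_j)$ be a base of the listed chain $e_1,\dots,e_j$. Suppose that $\chi(u_ge_i,e'_i)\ne b_i$, and take an accepting run of $\mathcal A_{1-b_i}$ on $u_ge_i(e'_i)^\omega$. The periodic part is a concatenation of copies of $z^\pi$ and of $e_i,\dots,e_j$, with infinitely many copies of $e_i$.

Replace each copy of $z^\pi$ by a word that loops at $\tau$ and has the trace used by the run on that copy. The resulting infinite word is still accepted by $\mathcal A_{1-b_i}$. It is also accepted by $\mathcal A_{b_i}$: the prefix leads to $p_i$, every later factor loops there, and $e_i$ has an accepting loop. This is impossible, since the two automata accept disjoint sets. ∎

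Chains can also be moved from a word to its idempotent factors.

**Claim 9.** *Let $z=xfy$ be a $g$-loop, where $f$ is an idempotent $g'$-loop and $g'=g\cdot x$. From a chain at $g$ under $z^\pi$, one can construct a chain of the same length at $g'$ under $f$.*

**Proof:** Put $X=fyz^{\pi-1}$, $Y=xf$ and $\tilde e_i=Xe_iY$. Since $YX\equiv z^\pi$ and $e_i\le z^\pi$, we have $\tilde e_i\tilde e_k\equiv Xe_ie_kY$. Also $fX\equiv X$ and $Yf\equiv Y$. Hence the $\tilde e_i$ are idempotent $g'$-loops with $\tilde e_1\le\dots\le\tilde e_j\le f$.

Regrouping the infinite word gives $\chi(u_{g'},\tilde e_i)=\chi(u_{g'}X,e_i)$. Ask for the latter value. As $G(u_{g'}X)=g$, it equals $\chi(u_g,e_i)=b_i$. Asking for $\chi(u_{g'}\tilde e_1,\tilde e_i)$ verifies the remaining condition. ∎

### 5.3 Features and Their Repair

**Definition 5 (Features).** A *feature of level $j$ at $g$* consists of an idempotent $g$-loop $e$, called its *anchor*, and a linear table. We require a listed chain of length $j$ at $g$ under $e$.

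The table is for the function $O$ with $O(w)=1$ exactly when $w$ is a $g$-loop and $Test(g,j,ewe)$ answers "yes". Each value is fixed when first requested, and is stored with the chain returned. To *restart* the table is to erase these values and return to size one.

Claims 7 and 8 give $O(\lambda)=1$. A feature *covers* $\alpha$ if $\alpha=u\beta$, where $G(u)=g$ and $h(w)\ne0$ for every finite prefix $w$ of $\beta$.

The *level* of $\alpha$ is the largest level of a feature covering it, or 0 if there is none. The *conjecture* is the set of words of odd level. This form is borrowed from the chains of co-Büchi languages of [Ehlers and Schewe (2022)]; see also [Casares, Löding and Walukiewicz (2026)].

The conjecture is $\omega$-regular, since $h$ is computed by a finite automaton on vectors. Membership of $uv^\omega$ in it is decidable in polynomial time. Indeed, splitting points up to position $|u|+r|v|$ suffice. For a table of size $k$, if $h$ vanishes on some prefix of $sv^\omega$, then it vanishes on $sv^k$.

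A table of level $j$ is allowed to reach size

$$D_j=|G|\,n^{j(3\log n+5)}.$$

If both automata are known to be unambiguous, we use $D_j=|G|\,n^{2j}$ instead.

**Procedure 2 (Repair).** *Input: a feature of level $j$ at $g$, with anchor $e$, whose table has size $D_j+1$ or more (rounding $D_j$ down).*

1. For all entries $w,w'$ that are $g$-loops with $O(w')=1$, form $z(w,w')=ewe\,(ew'e)^{\pi-1}$.
2. Put $e^*=e$. For each of these words $z$ in turn, if $Test(g,j,e^*ze^*)$ answers "yes", replace $e^*$ by $(e^*ze^*)^\pi$.
3. Make $e^*$ the anchor and restart the table.

Anchors only decrease, and each new anchor has a listed chain under it. The next claim is the heart of the argument.

**Claim 10.** *Either $K_{g,j}$ grows between the start of the table and the end of its repair, or $e^*\not\equiv e$.*

**Proof:** Suppose that neither happens. Then all intermediate anchors are equivalent to $e$, and all tests obey the last statement of Claim 8. By Claim 7, we can fix $\tau\in K_{g,j}$ at which $e$ loops.

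Identify words with their classes. Let $\Gamma$ consist of the classes $\gamma$ with $\gamma\equiv e\gamma e$ and $\gamma^\pi\equiv e$. These are the invertible elements of the monoid of classes $exe$. So $\Gamma$ is a finite group with identity $e$, and $\gamma^{-1}=\gamma^{\pi-1}$. The elements that loop at $\tau$ form a subgroup $\Gamma_\tau$.

Since the anchor did not decrease, every word $z=z(w,w')$ satisfies

$$Test(g,j,z)\text{ answers "yes"}\iff z\in\Gamma. \tag{1}$$

Taking $w'=\lambda$, an entry $w$ that is a $g$-loop has $O(w)=1$ exactly when $ewe\in\Gamma$.

*There are at most $n^j$ cosets.* For $\gamma\in\Gamma$, choose a tuple $\sigma$ such that $\gamma$ leads from $\tau$ to $\sigma$ and $\gamma^{-1}$ leads back. If $\gamma$ and $\gamma'$ have the same $\sigma$, then $\gamma\gamma'^{-1}\in\Gamma_\tau$. So the 1-entries of the table split into at most $n^j$ disjoint parts, each of the form

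$$P_{w'}=\{w: z(w,w')\in\Gamma_\tau\}.$$

*Each part has certificates on both sides.* For $z=z(w,w')$, the following are equivalent:

- (i) $z\in\Gamma_\tau$;
- (ii) $z$ loops at $\tau$;
- (iii) every trace of $z$ is a trace of some element of $\Gamma_\tau$.

Clearly (i) implies the others. Under either (ii) or (iii), every trace of $z^\pi$ is a trace of a word that loops at $\tau$. Claim 8(b) and (1) then give $z\in\Gamma$. This proves that (ii) implies (i).

Assume (iii), and let $p$ be a coordinate of $\tau$. Since $zz^{-1}\equiv e$ loops at $p$, there is a state $q$ such that $z$ leads from $p$ to $q$ and $z^{-1}$ leads back. Some $\gamma\in\Gamma_\tau$ also leads from $p$ to $q$. As $\gamma^{-1}$ loops at $p$, the word $e\equiv\gamma^{-1}\gamma$ leads from $p$ to $q$. Hence $z^{-1}\equiv ez^{-1}$ loops at $p$. This holds for every coordinate, so $z^{-1}\in\Gamma_\tau$, and (i) follows.

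*The rank is small.* Group the rows $x$ by $g\cdot x$. In each group, discard the columns that do not return to $g$. Consider the indicator matrix of one part $P_{w'}$ on one group. For the entry $xy$, split $z$ as

$$(ex)\cdot\big(ye(ew'e)^{\pi-1}\big).$$

By (ii), a 1 is certified by the tuple reached at the splitting point. This gives at most $n^j$ rectangles.

By (iii), a 0 is certified by traces $(p,s,b)$ and $(s,q,b')$ of the two halves, such that $(p,q,b\vee b')$ is a trace of no element of $\Gamma_\tau$. This gives at most $8n^3$ rectangles.

By Claim 5, the indicator matrix has rank at most $n^{j(3\log n+4)}$. Summing over the disjoint parts and over the groups bounds the rank of the table by $D_j$. This contradicts nonsingularity.

In the unambiguous case, each coordinate of $\tau$ is reachable and has an accepting loop. No word can therefore have two different loops there. The tuple at the splitting point is unique, the 1-rectangles are disjoint, and each indicator matrix has rank at most $n^j$. Again the table has rank at most $D_j$. ∎

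### 5.4 The Main Loop

**Algorithm 3.** *Input: $n$, an oracle for compressed membership queries, and $EQUIV$. Output: a conjecture equal to $U$.*

Start with the one-state graph $G$. Begin each phase with no chains and no features. Repair a table as soon as its size exceeds $D_j$. Repeat the following round.

1. Submit the conjecture, and stop if it is accepted. Otherwise let $\alpha$ be the counter-example and $j$ its level. Thus $\chi(\alpha)=b_{j+1}$.

2. If $j>0$, choose a feature $\varphi$ of level $j$ that covers $\alpha$, with its splitting $\alpha=u\beta$. If $j=0$, put $u=\lambda$ and $\beta=\alpha$. Write $\beta=sv^\omega$, where $v$ is a $g'$-loop for $g'=G(us)$. Put $f=v^{\pi t}$, where $t$ is the largest current table size, or 1 if there are no tables. Ask for $\chi(us,f)$, which establishes $\chi(u_{g'},f)=b_{j+1}$.

3. If $j>0$ and the table of $\varphi$ is not right on $sf$, extend it and end the round.

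4. For each feature $\psi$ of level $j+1$ at $g'$, with anchor $e_\psi$, call $Test(g',j+1,e_\psi fe_\psi)$. At the first "yes", act as follows and end the round. If the value $O_\psi(f)=0$ is stored, restart the table of $\psi$. Otherwise extend that table using $f$.

5. Construct a chain $\tilde e_1,\dots,\tilde e_j$ at $g'$ under $f$, and append $\tilde e_{j+1}=f$. Ask for $\chi(u_{g'}\tilde e_1,f)$, and add the longer chain to the list. Create a feature of level $j+1$ at $g'$ with anchor $f$.

### 5.5 Properties of the Algorithm

**Theorem 11.** *Suppose that $U$ and its complement have nondeterministic Büchi automata with at most $n$ states. Using compressed membership queries and the conjectures of Section 5.3, Algorithm 3 learns $U$ in time polynomial in $n^{d\log n}$, $r$, $|\Sigma|$ and $\ell$. If both automata are unambiguous and the smaller $D_j$ is used, then $n^{d\log n}$ may be replaced by $n^d$.*

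**Proof:** We first check that steps 4 and 5 can be carried out.

In step 4, the feature $\psi$ does not cover $\alpha$, because $\alpha$ has level $j$. So $h_\psi$ vanishes on a prefix of $v^\omega$, and hence $h_\psi(f)=0$. Unless the value 0 was stored, Claim 8 gives $O_\psi(f)=1$. The table is then not right on $f$, and Claim 4 applies.

In step 5, the empty chain serves when $j=0$. Otherwise $h_\varphi(sf)\ne0$ and the table is right on $sf$. So $O_\varphi(sfy)=1$ for some column $y$. With that value we stored a chain under $(e_\varphi sfye_\varphi)^\pi$. Claim 9 turns it into a chain at $g'$ under $f$.

Thus every unsuccessful round ends the phase, creates a feature, or extends or restarts a table. There are at most $r$ phases. Fix a phase, a state $g$ and a level $j$. Features of that level exist only if $j\le d$.

*The number of features.* Consider a maximal time interval on which $K_{g,j}$ is constant. Take the features of level $j$ at $g$ for which the preceding step 4 and the creation both lie in this interval. At the end of the interval, Claim 7 gives for each such feature a tuple in $K_{g,j}$ at which *all* its anchors so far loop.

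These tuples are distinct. Suppose that an earlier feature $\psi$ and a later one share the tuple $\tau$. When the later one was created, both its anchor $f$ and the current anchor $e_\psi$ looped at $\tau$. By Claim 8, step 4 would have answered "yes" and ended the round.

So there are at most $n^j$ such features in the interval. There are at most $n^j+1$ intervals, and each change of $K_{g,j}$ accounts for at most one further feature. The total is at most $(n^j+1)^2$.

*The number of tables.* If a table is restarted in step 4, the same test has answered first "no" and then "yes". By Claim 8, $K_{g,j}$ grew during the life of that table. If a table is restarted by a repair, Claim 10 shows that $K_{g,j}$ grew or the anchor strictly decreased.

By Claim 1, a feature therefore has at most $n^j+J+1$ successive tables. Each accounts for at most $D_j+2$ rounds. The number of unsuccessful rounds is at most

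$$r+r^2\sum_{j=1}^d (n^j+1)^2\,(n^j+J+1)\,(D_j+2),$$

with $|G|$ replaced by $r$ in $D_j$. This is $r^3n^{O(d\log n)}$ in general, and $r^3n^{O(d)}$ in the unambiguous case.

*The time.* The words $s,v$ can be chosen of length polynomial in $r$ and $\ell$. Thus $sf$ has a program of size polynomial in $r$, $\ell$, $n$ and $\log t$. A repair makes at most $(D_j+1)^4$ tests. The total number of tests is therefore within the stated bound.

Each test and each round adds at most one chain to the list. A test makes $O(d)$ queries for each listed chain. Keep all words in one shared straight-line program. Trying one chain adds $O(d\log\pi)$ definitions, so the size of this program also stays within the bound. Claim 3 is applied fewer than $r$ times, each time at cost polynomial in that size, $r$ and $|\Sigma|$. ∎

**Corollary 12 (Main result).** *Consider the sets in $\mathbf B\cup\overline{\mathbf B}$, or more generally the sets whose Wagner chains have length at most a fixed constant. With compressed membership queries and the conjectures of Section 5.3, they are learnable in time quasi-polynomial in the size of nondeterministic Büchi automata for the set and its complement, and polynomial in $r$, $|\Sigma|$ and $\ell$. For unambiguous pairs the time is polynomial.*

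## 6 An Example

Let $\Sigma=\{0,1,\#\}$ and $1\le i\le k$. Call an occurrence of $\#$ *$i$-good* if it is preceded by $x$ and followed by $y$, where $x,y\in\{0,1\}^k$ and $x_i=y_i=1$. Let $U_k$ consist of the words in which, for some $i$, all but finitely many occurrences of $\#$ are $i$-good.

**Claim 13.** *For $U_k$ we have $r=1$, $d\le2$ and $n=O(k^3)$. Every deterministic Muller automaton for $U_k$ has at least $2^k$ states. The matrix $(\chi(\lambda,x\#y))_{x,y\in\{0,1\}^k}$ has rank at least $2^k-1$ over every field.*

**Proof:** Membership does not depend on a finite prefix, so $r=1$. For fixed $i$, the condition says that certain factors of bounded length occur finitely often. Thus $U_k$ is a finite union of sets in $\overline{\mathbf B}$, and $d\le2$.

An automaton for $U_k$ guesses $i$ and a starting point. It keeps the distance from the last $\#$, capped at $k$, and a guessed countdown to the next one. An automaton for the complement cycles through $i=1,\dots,k$. For each $i$, it guesses an occurrence that is not $i$-good and verifies one reason for this. Both have $O(k^3)$ states.

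For the lower bound on states, put $y=10^{k-1}$ and $W=\{0,1\}^*1\{0,1\}^{k-1}\#y$. Then $W^\omega\subseteq U_k$. Choose a state $q$, reached by a word of $W^*$, such that every state reached from $q$ by $W^*$ can return to $q$ by $W^*$. Let $E$ be the set of all states visited while reading words of $W^*$ from $q$. Some $t\in W^+$ loops at $q$ and visits all of $E$, so $E$ is accepting.

Suppose that distinct $x,x'\in\{0,1\}^k$ lead from $q$ to the same state, with $x_i=1$ and $x'_i=0$. The word $x0^{i-1}\#y$ lies in $W$, and some $t'\in W^*$ completes it to a loop at $q$. Then $t\,x'0^{i-1}\#y\,t'$ loops at $q$ and visits exactly $E$. Its infinite repetition is accepted, although the displayed $\#$ is good for no index. This contradiction gives $2^k$ states.

Finally, $\chi(\lambda,x\#y)=0$ exactly when $x$ and $y$ have no common 1. The indicator matrix of this condition is the $k$-th Kronecker power of the invertible matrix $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$. Complementing the entries changes the rank by at most one. ∎

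The rank bound applies to finite automata and multiplicity automata for $\{u\$v:uv^\omega\in U_k\}$. It also applies to the progress automata of [Angluin and Fisman (2016)], which for $r=1$ accept the words $v$ with $v^\omega\in U_k$. All these objects have size $2^{\Omega(k)}$, as does every deterministic automaton. Algorithm 3, with compressed queries, learns $U_k$ in time $k^{O(\log k)}$ times a polynomial in $\ell$.

## 7 Conclusion

The two-sided hypothesis of Maler and Pnueli remains useful without determinism. When the right congruence is small, it gives quasi-polynomial learning in two cases: for short Wagner chains with compressed queries, and for short periods with ordinary queries. Exponentially many unobservable states need not be an obstacle, because the learner can work with their linear span.

We have not obtained such a bound in terms of $n$ alone. We do not know whether the dependence on $r$, the exponential dependence on $d$, or the compression in Theorem 11 is necessary. Nor do our results settle whether deterministic parity or Muller automata are learnable in polynomial time with ordinary queries.

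## References

Aho, A.V., Ullman, J.D., and Yannakakis, M. (1983), On notions of information transfer in VLSI circuits, *Proc. 15th STOC*.

Angluin, D. (1987), Learning regular sets from queries and counterexamples, *Inform. and Comput.* 75, 87–106.

Angluin, D., Antonopoulos, T., and Fisman, D. (2020), Strongly unambiguous Büchi automata are polynomially predictable with membership queries, *Proc. CSL 2020*.

Angluin, D., and Fisman, D. (2016), Learning regular omega languages, *Theoret. Comput. Sci.* 650, 57–72.

Beimel, A., Bergadano, F., Bshouty, N.H., Kushilevitz, E., and Varricchio, S. (2000), Learning functions represented as multiplicity automata, *J. ACM* 47, 506–530.

Bshouty, N.H. (1995), Exact learning Boolean functions via the monotone theory, *Inform. and Comput.* 123, 146–153.

Casares, A., Löding, C., and Walukiewicz, I. (2026), Layered automata: A canonical model for automata over infinite words, arXiv:2601.15940.

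Diekert, V., and Gastin, P. (2008), First-order definable languages, in *Logic and Automata: History and Perspectives*, Amsterdam University Press.

Ehlers, R., and Schewe, S. (2022), Natural colors of infinite words, *Proc. FSTTCS 2022*.

Farzan, A., Chen, Y.-F., Clarke, E.M., Tsay, Y.-K., and Wang, B.-Y. (2008), Extending automated compositional verification to the full class of omega-regular languages, *Proc. TACAS 2008*.

Jecker, I. (2021), A Ramsey theorem for finite monoids, *Proc. STACS 2021*.

Maler, O., and Pnueli, A. (1995), On the learnability of infinitary regular sets, *Inform. and Comput.* 118, 316–326.

Maler, O., and Staiger, L. (1997), On syntactic congruences for ω-languages, *Theoret. Comput. Sci.* 183, 93–112.

Michaliszyn, J., and Otop, J. (2022), Learning infinite-word automata with loop-index queries, *Artif. Intell.* 307, 103710.

Rivest, R.L., and Schapire, R.E. (1993), Inference of finite automata using homing sequences, *Inform. and Comput.* 103, 299–347.

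Schwarz, Š. (1970), On the semigroup of binary relations on a finite set, *Czechoslovak Math. J.* 20, 632–679.

Wagner, K. (1979), On ω-regular sets, *Inform. and Control* 43, 123–177.
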